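# ADDITIVE REGRESSION SPLINES WITH IRRELEVANT REGRESSORS: A CORRECTED THEOREM AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Ma and Racine (2013) asserts that cross-validated additive regression splines discard every irrelevant regressor and recover the optimal smoothing parameters of the others. We show that it is false as stated, so it cannot be proved at full strength. We then give a short proof of a corrected theorem. Irrelevant categorical regressors are smoothed out, as claimed. Irrelevant continuous regressors may survive, but they receive a vanishing share of the spline dimension. The selected estimator attains the oracle risk, although its smoothing parameters need not be asymptotic to those of the oracle.

*Key words and phrases:* Asymptotic optimality, cross-validation, discrete kernel, spline.

## 1. Introduction

Additive splines estimate a regression function of several variables at a univariate rate (Stone (1985)), and discrete kernel weights let a spline fit accommodate categorical regressors (Ma, Racine, and Yang (2015)). For kernel regression, Hall, Li, and Racine (2007) showed that cross-validation smooths away regressors that carry no information. Theorem 1 of Ma and Racine (2013), hereafter MR, makes three corresponding assertions for additive splines, each in probability.

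- **(A)** The bandwidths of irrelevant categorical regressors tend to one.
- **(B)** The degrees and numbers of knots of irrelevant continuous regressors tend to zero.
- **(C)** For relevant regressors, the ratios of the selected bandwidths, numbers of knots, and degrees to their oracle values tend to one.

We prove (A), and give an example in which (B) and all three limits in (C) fail. In their place we prove that the irrelevant dimension is negligible and that the risk is asymptotically optimal. This is necessarily less than MR state. Their argument approximates the criterion to within $o(K/n)$, where $K\to\infty$ is the spline dimension, whereas a superfluous linear term costs only $O(1/n)$. It also infers closeness of minimizers from closeness of minima.

The failure of (B) is the overfitting known for AIC and for leave-one-out cross-validation in parametric models (Shibata (1976), Shao (1993)). Ouyang, Li, and Racine (2009) found a related effect when all regressors are categorical. Risk optimality of cross-validation goes back to Li (1987) and Andrews (1991). Navarro and Saumard (2017) treat heteroskedastic random designs, and Racine et al. (2023) treat averaging of kernel-weighted splines. We take the variance inflation factor in Lemma A.1 from Hall, Li, and Racine (2007) and MR. The use of Talagrand's inequality for norms of projections follows Birgé and Massart (1997). Topological obstructions to consistent estimation appear in Le Cam and Schwartz (1960).

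The proof of the corrected theorem has three lemmas, where MR use thirteen. We expand the criterion about the cellwise projection of the regression function. This projection is unchanged when irrelevant regressors are deleted, so its error cancels when the two fits are compared. No band-matrix estimates or sup-norm rates for the estimator are needed.

Section 2 gives the model, Section 3 the estimator and main results, and Section 4 the counterexample. Section 5 concludes, and the proofs are in the Appendix.

## 2. Model

We observe $n$ independent copies of $(Y,X,Z)$, where $X\in[0,1]^q$ and $Z$ lies in a product $\mathcal D$ of $r$ finite sets, each with at least two elements. Write
$$Y=g(X,Z)+e,\qquad E(e\mid X,Z)=0,\qquad E(e^2\mid X,Z)=\sigma^2(X,Z).$$
The first $q_1\ge1$ coordinates $\bar X$ of $X$ and the first $r_1\ge0$ coordinates $\bar Z$ of $Z$ are relevant. The remaining coordinates $(\tilde X,\tilde Z)$ are independent of $(Y,\bar X,\bar Z)$, so $g$ and $\sigma$ do not depend on them. The split is unknown, and
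$$g(x,z)=g_0(\bar z)+\sum_{l\le q_1}g_l(x_l,\bar z).$$
We write $P$ and $P_n$ for population and sample means, and $\|\cdot\|$ and $\|\cdot\|_n$ for their $L_2$ norms.

## 3. Estimation Methods

For $\alpha=(N_l,m_l)_{l\le q}$, let $\mathcal S_\alpha$ consist of the sums $\sum_l f_l(x_l)$ in which $f_l$ is a spline of degree $m_l$ with $N_l$ equally spaced interior knots. Its dimension is $K=1+\sum_l(N_l+m_l)$. Let $B=B(x)$ be a basis. For $\lambda\in[0,1]^r$, put
$$L(z',z)=\prod_{s:\,z'_s\ne z_s}\lambda_s,\qquad L_z=L(Z,z),\qquad 1_z=1(Z=z),$$
$$G_z=P(1_zBB^T),\qquad V_z=P(L_zBB^T),\qquad W_z=P(L_z^2\sigma^2BB^T).$$
Replacing $P$ by $P_n$ gives $\hat G_z$ and $\hat V_z$. At $\theta=(\alpha,\lambda)$, the estimator and its population version are
$$\hat g_\theta(x,z)=B(x)^T\hat\beta_z,\quad \hat\beta_z=\hat V_z^{-1}P_n(L_zBY);\qquad g_\theta(x,z)=B(x)^T\beta_z,\quad \beta_z=V_z^{-1}P(L_zBY).$$
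Let $\hat\theta$, with dimension $\hat K$, be any minimizer over $\Theta_n=\mathcal A_n\times[0,1]^r$ of
$$CV(\theta)=n^{-1}\sum_{i=1}^n\{Y_i-\hat g_{\theta,-i}(X_i,Z_i)\}^2,$$
where the subscript $-i$ omits observation $i$. The squared bias, variance, and risk are
$$\Pi_0=\|g_\theta-g\|^2,\qquad \Pi_v=n^{-1}\sum_z\operatorname{tr}(G_zV_z^{-1}W_zV_z^{-1}),\qquad R=\Pi_0+\Pi_v.$$
Obtain $\theta^*$ from $\theta$ by setting $N_l=m_l=0$ for $l>q_1$ and $\lambda_s=1$ for $s>r_1$. Then $R(\theta^*)$ is MR's oracle criterion $\Pi_0+\Pi_1'$. Let $\theta^0$ minimize $R$ over $\{\theta^*:\theta\in\Theta_n\}$.

Two conventions are needed. First, MR do not specify the search set. We take $\mathcal A_n$ to be nonrandom, with degrees bounded by a fixed $M$, as the constants in their proofs also require. We suppose that $\theta^*\in\Theta_n$ whenever $\theta\in\Theta_n$, and that some candidate has $N_l\ge\log n$ for all $l\le q_1$. Any box $\{0\le N_l\le N_{\max},\ 0\le m_l\le M\}$ with $N_{\max}\ge\log n$ qualifies.

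Second, MR standardize their basis using the unknown densities of the $X_l$ given $Z=z$. Our results concern the computable estimator above. The two coincide when those densities do not depend on $z$, as in Section 4.

The conditions are those of MR, with some unused regularity dropped.

**(C1)** *Each $g_l(\cdot,\bar z)$ is continuously differentiable on $[0,1]$.*

**(C2)** *The joint density of $(X,Z)$ is bounded away from zero and infinity.*

**(C3)** *The function $\sigma$ is bounded away from zero, and $E(|e|^{2+\delta}\mid X,Z)$ is bounded for some $\delta>0$.*

**(C4)** *We have $\max_{\mathcal A_n}K^2n^{-1}\log^3n\to0$. For some $\zeta>0$, with probability tending to one, every minimizer of $CV$ has $K\ge\ell_n:=(\log n)^{1+\zeta}$.*

**(C5)** *Along any sequence of smoothing parameters, $\Pi_0\to0$ if and only if $N_l\to\infty$ for $l\le q_1$ and $\lambda_s\to0$ for $s\le r_1$.*

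In particular, (C4) holds when the candidates obey MR's growth bounds.

**Theorem 1.** *Under (C1)–(C5), the following limits hold in probability.*

*(i) For $s>r_1$, $\hat\lambda_s\to1$. For $l>q_1$, $(\hat N_l+\hat m_l)/\hat K\to0$.*

*(ii) For $s\le r_1$, $\hat\lambda_s\to0$. For $l\le q_1$, $\hat N_l\to\infty$. Moreover,*
$$\frac{R(\hat\theta^*)}{R(\theta^0)}\to1,\qquad \frac{\|\hat g_{\hat\theta}-g\|^2}{R(\theta^0)}\to1.$$

Thus (A) holds, and ignorance of which regressors matter costs nothing to first order. Further hypotheses restore (B) and two of the limits in (C).

**Corollary 1.** *Assume (C1)–(C5).*

*(a) Suppose that, for a fixed $c>0$, each candidate has $N_l+m_l\in\{0\}\cup[cK,\infty)$ for every $l$. Then (B) holds.*

*(b) Fix $l\le q_1$. Suppose that $N_l/N_l^0\to1$ and $m_l/m_l^0\to1$ along every nonrandom sequence $\theta_n\in\Theta_n$ with $R(\theta_n^*)/R(\theta^0)\to1$. Then $\hat N_l/N_l^0\to1$ and $\hat m_l/m_l^0\to1$ in probability.*

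In contrast, (B) fails once a linear term in a pure noise variable is allowed.

**Theorem 2.** *Assume (C1)–(C5) and $q>q_1$, and let $X_q$ be independent of $(Y,X_1,\dots,X_{q-1},Z)$. Suppose that changing $(N_q,m_q)$ from $(0,0)$ to $(0,1)$ preserves membership in $\mathcal A_n$. Then*
$$\limsup_{n\to\infty}\Pr(\hat N_q=\hat m_q=0)\le\Pr\Big\{\sum_{\bar z}\sigma_{\bar z}^2(Q_{\bar z}-2)\le0\Big\}<1,$$
*where $\sigma_{\bar z}^2=E(e^2\mid\bar Z=\bar z)$ and the $Q_{\bar z}$ are independent $\chi_1^2$ variables.*

## 4. Illustrative Counterexample

Let $X_1,X_2$ be uniform, $Z_1,Z_2$ Bernoulli$(1/2)$, and $e$ standard normal, all independent. For $\mu\in C^1[0,1]$ and large $n$, take
$$Y=\mu(X_1)+Z_1+e,\qquad \mathcal A_n=\{\log^2n\le N_1\le n^{1/3},\ N_2\le n^{1/3},\ m_1,m_2\le3\}.\tag{4.1}$$
Let $\Delta_\mu$ be the squared $L_2[0,1]$ distance from $\mu$ to the splines with parameters $(N_1,m_1)$. For an orthonormal basis, the matrices at $\theta^*$ are $G_z=I/4$, $V_z=(1+\lambda_1)I/2$, and $W_z=(1+\lambda_1^2)I/2$. Hence, with $K=N_1+m_1+1$,
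$$\Pi_0=\Delta_\mu+\frac{\lambda_1^2}{(1+\lambda_1)^2},\qquad \Pi_v(\theta^*)=\frac{2K(1+\lambda_1^2)}{n(1+\lambda_1)^2}.\tag{4.2}$$
Conditions (C1)–(C5), in our form and in MR's, therefore hold whenever $\mu$ is not itself a spline. For every such $\mu$, Theorem 2 gives
$$\limsup_{n\to\infty}\Pr(\hat N_2=\hat m_2=0)\le\Pr(\chi_2^2\le4)=1-\exp(-2)<0.865,$$
which refutes (B). MR's simulations, with a different $\mu$, point the same way. Their Table 1 reports $\hat m_2=0$ with frequencies $0.828$, $0.835$, $0.824$, and $0.814$ as $n$ doubles from 1,000 to 8,000.

The lower limit on $N_1$ is not responsible. Remove it and take $\mu=\exp$. Since $\mu^{(4)}\ge1$, we have $\Delta_\mu\ge c(N_1+1)^{-8}$. Lemma A.3(a), which does not use the lower bound in (C4), gives $\Pi_0(\hat\theta)=O_P(n^{-1/4})$. The minimizers thus lie in the search set of (4.1) with probability tending to one.

**Theorem 3.** *In (4.1), for every $\mu$ outside a meager subset of $C^1[0,1]$, conditions (C1)–(C5) hold and none of $\hat\lambda_1/\lambda_1^0$, $\hat N_1/N_1^0$, and $\hat m_1/m_1^0$ tends to one in probability. This is so however ties in the definition of $\theta^0$ are broken.*

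Such $\mu$ exist by Baire's theorem, so (C) is false. The proof applies to any data-driven selection rule.

## 5. Concluding Remarks

Cross-validation removes the first-order cost of irrelevant regressors, but it is not a consistent selector of continuous ones. We have not determined whether $\hat N_l+\hat m_l$ is bounded in probability for irrelevant $X_l$. Nor have we found additional conditions under which the bandwidth ratios in (C) converge. MR's second theorem, on uniform rates, is not addressed here.

## Appendix

Constants $c,C>0$ do not depend on $n$ or $\theta$. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. By (C2), $\|h\|^2\asymp\sum_z\|h(\cdot,z)\|_2^2$. A $C^1$ function is within $C/(N+1)$, in sup norm, of a spline of any given degree at most $M$ with $N$ equally spaced knots (de Boor (2001, Chap. XII)).

Choose $B$ to consist of the constant $1$ and, for each $l$, a Lebesgue-orthonormal basis of the splines in $x_l$ with integral zero. Then $B$ is Lebesgue-orthonormal. Its last $\tilde K=\sum_{l>q_1}(N_l+m_l)$ entries are irrelevant. Put $\bar K=K-\tilde K$ and $\bar\lambda=(\lambda_s)_{s\le r_1}$.

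Stack the vectors $1_zB$ into $\Phi$, and stack $\beta_z$ and $\hat\beta_z$ likewise. Put $G=P(\Phi\Phi^T)$, $\hat G=P_n(\Phi\Phi^T)$, and $\xi=P_n(\Phi e)$. The function $g_\alpha:=g_{(\alpha,0)}$ is the $L_2(P)$ projection of $g$ on the span $\mathcal T_\alpha$ of $\Phi$. Hence
$$\Pi_0=\|g-g_\alpha\|^2+D,\qquad D:=\|g_\theta-g_\alpha\|^2.$$

**Lemma A.1.** *Assume (C1)–(C3).*

*(a) The eigenvalues of $G_z,V_z,W_z$ lie in $[c,C]$. Also $\Pi_v\asymp K/n$, and $n\Pi_v/K$ is $C$-Lipschitz in $\lambda$.*

*(b) We have $|B|^2\le CK$, and $\|f-g\|_\infty^2\le C(1+K\|f-g\|^2)$ for $f\in\mathcal T_\alpha$.*

*(c) We have $g_\theta=g_{\theta^*}$, and*
$$n\{\Pi_v(\theta)-\Pi_v(\theta^*)\}\ge c\Big\{\tilde K+\bar K\sum_{s>r_1}(1-\lambda_s)^2\Big\}-C.$$

**Proof.** Part (a) holds because $B$ is orthonormal, $1_z\le L_z\le1$, and $L_z$ is Lipschitz in $\lambda$.

(b) A polynomial $p$ of degree at most $M$ satisfies $\sup_Ip^2\le C|I|^{-1}\int_Ip^2$ on any interval $I$. Applying this between knots gives, for a spline $f_l$ and any bounded $\varphi_l$,
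$$\|f_l\|_\infty^2\le C\{\|\varphi_l\|_\infty^2+(N_l+1)\|f_l-\varphi_l\|_2^2\}.\tag{A.1}$$
An additive function is the orthogonal sum of a constant and components with integral zero. Thus $\|f\|_\infty^2\le C(\|\varphi\|_\infty^2+K\|f-\varphi\|_2^2)$ for $f\in\mathcal S_\alpha$ and bounded additive $\varphi$. Take $\varphi=0$ and $\varphi=g(\cdot,z)$.

(c) Factor $L_z=\bar L_z\tilde L_z$ into its relevant and irrelevant parts. The two groups of regressors remain independent under the probability measure proportional to $L_z\,dP$. Under this measure, the residual of $g$ from the relevant basis has mean zero and so is orthogonal to the irrelevant basis. The factor $P\tilde L_z$ cancels from the remaining normal equations. Hence $g_\theta=g_{\theta^*}$.

Partition $G_z,V_z,W_z$ into relevant and irrelevant blocks. By independence, each off-diagonal block has rank at most one. Deleting these blocks preserves the eigenvalue bounds and changes each matrix, and $V_z^{-1}$, by rank at most two. Each trace in $n\Pi_v$ therefore changes by $O(1)$.

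The irrelevant block now contributes at least $c\tilde K$ to the trace. The relevant block contributes the trace at $\theta^*$, which is at least $c\bar K$, multiplied by
$$\frac{P\tilde L_z^2}{(P\tilde L_z)^2}\ge1+\operatorname{Var}(\tilde L_z)\ge1+c\sum_{s>r_1}(1-\lambda_s)^2.$$
The last step holds because $\tilde L_z$ takes each of the values $1$ and $\lambda_s$, $s>r_1$, with probability at least $c$. ∎

We use two general inequalities. Rosenthal's (1970) inequality states that, for a centered scalar $\psi$ and $\nu>2$,
$$E|P_n\psi|^\nu\le C_\nu\{(P\psi^2/n)^{\nu/2}+n^{1-\nu}P|\psi|^\nu\}.$$
Next let $\psi$ be a vector with $|\psi|\le b$ and $P(a^T\psi)^2\le v$ for all unit vectors $a$, and put $T=|(P_n-P)\psi|$. Talagrand's inequality (Massart (2000, Theorem 3)), applied to the functions $a^T\psi$, states that for $0<\epsilon\le1$ and $t>0$,
$$\Pr\big[|T-ET|>\epsilon ET+C\{\sqrt{vt/n}+bt/(\epsilon n)\}\big]\le2\exp(-t).$$
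Integrating this tail shows that, for $t\ge1$, we may replace $ET$ by $(ET^2)^{1/2}$ after adjusting $\epsilon$ and $C$. Now take $t$ to be a large multiple of $\log n$, and put
$$\eta=n^{-1}\log n,\qquad \kappa=(K+\ell_n)/n.$$
For fixed $\epsilon$, with probability tending to one, simultaneously over any nonrandom family of polynomially many $\psi$,
$$|T-(ET^2)^{1/2}|\le\epsilon(ET^2)^{1/2}+C(\sqrt{v\eta}+b\eta/\epsilon).\tag{A.2}$$
Note that $ET^2\le P|\psi|^2/n$, $\eta=o(\kappa)$, and $K^2\eta\to0$.

The symbols $O_u$ and $o_u$ denote orders in probability that are uniform in $\theta$. *The grid* is the set of $\theta\in\Theta_n$ with $\lambda\in\{0,1/n,\dots,1\}^r$. It has polynomially many points.

**Lemma A.2.** *Assume (C1)–(C3) and the first part of (C4). Let the matrix $A$, the vector $a$, and the functions $h,w,f$ of $(x,z)$ be nonrandom and indexed by $\theta$, with $|A|\le C$, $|w|\le C$, and $f\in\mathcal T_\alpha$. On the grid:*

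*(a) $|\hat G-G|=o_u(1)$.*

*(b) $|(P_n-P)(Bh)|^2=O_u(\kappa\|h\|^2+\eta\|h\|_\infty^2)$, and $(P_n-P)h^2=O_u(\sqrt\eta\,\|h\|\|h\|_\infty+\eta\|h\|_\infty^2)$.*

*(c) $\xi^TA\xi=E(\xi^TA\xi)+o_u(\kappa)$, $a^T\xi=o_u(|a|\sqrt\kappa)$, and $P_n(we^2)=P(w\sigma^2)+o_u(1)$. In particular, $|\xi|^2=O_u(\kappa)$.*

*(d) $P_n\{e(g-f)\}=o_u(\|g-f\|^2+\kappa)$.*

**Proof.** For (a), apply (A.2) to $1_zBB^T$ in the Frobenius norm, with $b=\sqrt v=CK$. For (b), apply it to $Bh$ with $v=C\|h\|_\infty^2$ and $b=C\sqrt K\|h\|_\infty$, and to $h^2$ with $v=\|h\|^2\|h\|_\infty^2$ and $b=\|h\|_\infty^2$.

(c) Put $\tau=n^{1/(2+\delta)}$, $e'=e1(|e|\le\tau)$, and $\xi'=(P_n-P)(\Phi e')$. Since $n\Pr(|e|>\tau)\to0$, with probability tending to one $e_i=e_i'$ for all $i$. On that event,
$$|\xi-\xi'|=|P(\Phi e')|\le C\|E(e'\mid X,Z)\|\le C\tau^{-1-\delta}=o(n^{-1/2}).$$
Also $E|\xi-\xi'|^2\le C\tau^{-\delta}\kappa$ and $E|\xi|^2\le C\kappa$.

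Apply (A.2) to $A\Phi e'$, with $v=C$ and $b=C\tau\sqrt K$. Here $\sqrt{v\eta}+b\eta=o(\sqrt\kappa)$ and $\epsilon$ is arbitrary, so
$$|A\xi|^2=E|A\xi|^2+o_u(\kappa),$$
whether or not $A$ is square. The identity $4\xi^TA\xi=|(A+I)\xi|^2-|(A-I)\xi|^2$ gives the first claim. Taking $A=a^T/|a|$ gives the second, since then $E|A\xi|^2\le C/n=o(\kappa)$. For the third, apply (A.2) to $we'^2$ with $b=v=C\tau^2$, noting that $\tau^2\eta\to0$ and $P(e^2-e'^2)\to0$.

(d) Let $h_l(\cdot,z)$ be the residual from the Lebesgue projection of $g_l(\cdot,\bar z)$ on its univariate spline space. Spline approximation and (A.1) give $\|h_l\|_\infty\le C$. For each $z$, the $h_l$ are Lebesgue-orthogonal to one another and to $\mathcal S_\alpha$. Therefore
$$g-f=\sum_{l\le q_1}h_l+a^T\Phi,\qquad \sum_l\|h_l\|^2+|a|^2\le C\|g-f\|^2,$$
for some nonrandom $a$. Part (c) handles $a^T\xi$.

Put $\nu=2+\delta$, $k=N_l+\ell_n$, and $y=\|h_l\|^2+k/n$. Since $\|h_l\|^2\le y$ and $1/n\le y/k$, Rosenthal's inequality gives
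$$E|P_n(eh_l)|^\nu\le C\{(y/n)^{\nu/2}+n^{1-\nu}y\}\le Cy^\nu k^{-\nu/2}.$$
Thus $\Pr\{|P_n(eh_l)|>\epsilon y\}\le C\epsilon^{-\nu}(N_l+\ell_n)^{-1-\delta/2}$. The function $h_l$ depends on $\theta$ only through $(N_l,m_l)$, and the sum of these bounds over all such pairs tends to zero. Finally, $k/n\le\kappa$. ∎

**Lemma A.3.** *Assume (C1)–(C3), (C5), and the first part of (C4).*

*(a) On $\Theta_n$, $CV=P_ne^2+\{1+o_u(1)\}\Pi_0+O_u(n^{-1/4})$ and $|\hat\beta-\beta|=O_u(n^{-1/4})$.*

*(b) On $\Theta_n'=\{\theta\in\Theta_n:\Pi_0\le(\log n)^{-3/2}\}$, we have $\|\hat g_\theta-g\|_n=o_u(1)$ and*
$$CV=P_n(Y-g_\alpha)^2+D+\Pi_v+o_u(D+\kappa),\tag{A.3}$$
$$CV=P_ne^2+R+o_u(\Pi_0+\kappa),\qquad \|\hat g_\theta-g\|^2=R+o_u(\Pi_0+\kappa).\tag{A.4}$$

**Proof.** Lemma A.2(a) gives $\hat V_z=\sum_{z'}L(z',z)\hat G_{z'}=V_z+o_u(1)$ on all of $\Theta_n$. Since $L(z,z)=1$, the rank-one update formula gives
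$$CV=P_n\frac{\hat e^2}{(1-H)^2},\qquad \hat e=Y-\hat g_\theta,\qquad H=n^{-1}B^T\hat V_Z^{-1}B=O_u(K/n).\tag{A.5}$$
With probability tending to one, $P_nY^2\le C$ and all $\hat G_z$ have eigenvalues in $[c,C]$. Then $\hat V_z^{-1}$, $\hat\beta$, and every other quantity in the lemma are $C$-Lipschitz in $\lambda$. Rounding $\lambda$ changes them by $O(1/n)=o(\kappa)$. We may therefore work on the grid, with $\Pi_0\le2(\log n)^{-3/2}$ in part (b).

The normal equations give
$$\hat V_z(\hat\beta_z-\beta_z)=P_n(L_zBe)+\rho_z,\qquad \rho_z=(P_n-P)(Bh_z),\tag{A.6}$$
where $h_z=L_z\{g(X,Z)-g_\theta(X,z)\}$. Either $\bar Z=\bar z$ or $L_z\le|\bar\lambda|$, so $|h_z|\le C|\bar\lambda|+|(g-g_\theta)(X,z)|$. By Lemmas A.1(b) and A.2(b),
$$|\rho_z|^2=O_u\{\kappa(|\bar\lambda|^2+\Pi_0\log n)+\eta\}.\tag{A.7}$$

(a) Since $\Pi_0\le C$, we obtain $|\hat\beta-\beta|^2=O_u(\kappa\log n)=O_u(n^{-1/2})$. Lemmas A.1(b) and A.2(b),(d) give
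$$\|g-g_\theta\|_n^2=\Pi_0+O_u(n^{-1/4}),\qquad P_n\{e(g-g_\theta)\}=o_u(\Pi_0+\kappa).$$
By (A.5), $CV=P_n(Y-g_\theta)^2+O_u(n^{-1/4})$. Expanding the square proves (a). The same bounds prove the first claim in (b).

(b) By (C5), $\bar\lambda\to0$ uniformly on this set, so (A.7) gives $\rho_z=o_u(\sqrt\kappa)$. Let $S$ have $(z,z')$ block $L(z',z)V_z^{-1}$. Write $g_\theta-g_\alpha=a^T\Phi$ and $\hat g_\theta-g_\alpha=\hat a^T\Phi$, so that $D=a^TGa\asymp|a|^2$. Then
$$\hat a=a+S\xi+o_u(\sqrt\kappa),\qquad P_n\{\Phi(Y-g_\alpha)\}=\xi+o_u(\sqrt\kappa),$$
the first by (A.6) and the second by (A.7) at $\lambda=0$. Lemma A.2(a),(c) now yields
$$\begin{aligned}
P_n\hat e^2-P_n(Y-g_\alpha)^2&=\hat a^T\hat G\hat a-2\hat a^TP_n\{\Phi(Y-g_\alpha)\}\\
&=D+\xi^TS^TGS\xi-2\xi^TS\xi+2a^T(GS-I)\xi+o_u(D+\kappa)\\
&=D+\Pi_v-2(K/n)P(w\sigma^2)+o_u(D+\kappa).
\end{aligned}$$
Here $w=B^TV_Z^{-1}B/K$ is bounded, and we used $E(\xi^TS^TGS\xi)=\Pi_v$ and $E(\xi^TS\xi)=(K/n)P(w\sigma^2)$.

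On the other hand, $(1-H)^{-2}-1=2(K/n)\{w+o_u(1)\}$ and $\|\hat e-e\|_n=o_u(1)$. By (A.5) and Lemma A.2(c),
$$CV-P_n\hat e^2=2(K/n)P(w\sigma^2)+o_u(\kappa).$$
Adding the last two displays proves (A.3).

For $h=g-g_\alpha$, Lemma A.1(b) gives $\eta\|h\|_\infty^2=o(\kappa)$. Hence Lemma A.2(b),(d) gives $P_n(Y-g_\alpha)^2=P_ne^2+\|h\|^2+o_u(\|h\|^2+\kappa)$, which proves the first part of (A.4). The second follows from $\|\hat g_\theta-g\|^2=\|h\|^2+\hat a^TG\hat a$ and the same expansion of $\hat a$. ∎

**Proof of Theorem 1.** Some candidate has $N_l\ge\log n$ for all $l\le q_1$. Taking its relevant bandwidths to be zero shows that $R(\theta^0)=O(\log^{-2}n)$. Thus $\theta^0\in\Theta_n'$ for large $n$ and, by Lemma A.3(a), $\Pr(\hat\theta\in\Theta_n')\to1$. Condition (C5) gives the first two limits in (ii). By (C4), we may assume $\hat K\ge\ell_n$.

Let $\theta^\dagger$ be $\hat\theta^*$ with its relevant bandwidths set to zero. By Lemma A.1(c), $\theta^\dagger$ and $\hat\theta$ have the same $g_\alpha$, and $D(\theta^\dagger)=0$. In particular, $\theta^\dagger\in\Theta_n'$. By Lemma A.1(a), $\Pi_v(\theta^\dagger)=\Pi_v(\hat\theta^*)+o_P(\hat K/n)$. Subtracting (A.3) at the two points, and using $D(\hat\theta)\ge0$, we get
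$$0\ge CV(\hat\theta)-CV(\theta^\dagger)\ge\Pi_v(\hat\theta)-\Pi_v(\hat\theta^*)+o_P(\hat K/n).$$
Lemma A.1(c) then gives $\tilde K+\bar K\sum_{s>r_1}(1-\hat\lambda_s)^2=o_P(\hat K)$ at $\hat\theta$. This proves (i).

Since $\ell_n/n\le CR(\hat\theta)$, the inequality $CV(\hat\theta)\le CV(\theta^0)$ and (A.4) give $R(\hat\theta)\le\{1+o_P(1)\}R(\theta^0)$. Conversely, by Lemma A.1(c),
$$R(\theta^0)\le R(\hat\theta^*)\le R(\hat\theta)+C/n=\{1+o_P(1)\}R(\hat\theta).$$
The second part of (A.4) completes (ii). ∎

**Proof of Corollary 1.** Part (a) is immediate from Theorem 1(i). For (b), choose $\epsilon_n\to0$ so that $\hat\theta$ lies in $\{\theta:R(\theta^*)\le(1+\epsilon_n)R(\theta^0)\}$ with probability tending to one. Apply the hypothesis to a point of this set at which the ratios are farthest from one. ∎

**Proof of Theorem 2.** Let $U$ be $X_q$ standardized to have mean zero and variance one. Let $\mathcal F$ be generated by all the data except the $X_{iq}$. For $\mathcal F$-measurable scalars or vectors $a_i$, the conditional Chebyshev inequality gives
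$$|P_n(aU)|=O_P(n^{-1/2}\|a\|_n).\tag{A.8}$$
Let $\check\theta$ be an $\mathcal F$-measurable minimizer of $CV$ subject to $N_q=m_q=0$, and let $\theta^+$ change its $m_q$ to $1$. On the event $\Omega_n=\{\hat N_q=\hat m_q=0\}$, $\check\theta$ is a global minimizer, so Theorem 1 and Lemma A.3(b) apply to it. All orders below are asserted on $\Omega_n$, and quantities without a superscript $+$ refer to $\check\theta$.

Put $U_z=U-B^T\hat V_z^{-1}P_n(L_zBU)$. By (A.8), $\|U_z-U\|_\infty=O_P(K/\sqrt n)=o_P(1)$. The formulas for adding one regressor give
$$\hat e^+=\hat e-\gamma_ZU_Z,\qquad H^+=H+U_Z^2/(ns_Z),$$
$$s_z=P_n(L_zU_z^2),\qquad \gamma_z=s_z^{-1}P_n[L_z\{Y-\hat g(X,z)\}U].$$

Let $1_{\bar z}=1(\bar Z=\bar z)$, $p_{\bar z}=P1_{\bar z}$, and $T_{\bar z}=\sqrt nP_n(1_{\bar z}eU)$. We know that $L_z\to1_{\bar z}$, $\|\hat e-e\|_n\to0$, and $|\hat\beta-\beta|\to0$ in probability, and that $\beta_z$ depends only on $\bar z$. Hence $\|L_z\{Y-\hat g(X,z)\}-1_{\bar z}e\|_n=o_P(1)$. Using (A.8), we obtain
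$$s_z=p_{\bar z}+o_P(1),\qquad \sqrt n\gamma_z=T_{\bar z}/p_{\bar z}+o_P(1).$$
The vector $v_z=P_n(1_z\hat eB)$ satisfies $|v_z|\le|\xi|+C\|\hat e-e\|_n=o_P(1)$. By (A.8) again,
$$P_n(1_z\hat eU_z)=P_n\{(1_z\hat e-L_zv_z^T\hat V_z^{-1}B)U\}=P_n(1_zeU)+o_P(n^{-1/2}).$$

Finally, $nP_n|(\hat e^+)^2-\hat e^2|=O_P(\sqrt n)$, while $H$ and $H^+$ are uniformly $o_P(n^{-1/2})$. Therefore (A.5) gives
$$\begin{aligned}
n\{CV(\theta^+)-CV(\check\theta)\}&=nP_n(\gamma_Z^2U_Z^2-2\gamma_Z\hat eU_Z)+2P_n(\hat e^2U_Z^2/s_Z)+o_P(1)\\
&=\sum_{\bar z}(2\sigma_{\bar z}^2-T_{\bar z}^2/p_{\bar z})+o_P(1).
\end{aligned}$$
The left side is nonnegative on $\Omega_n$. By the central limit theorem, the $T_{\bar z}$ converge jointly to independent $N(0,p_{\bar z}\sigma_{\bar z}^2)$ variables. The bound follows. ∎

**Proof of Theorem 3.** Drop the subscript 1. For fixed $(N,m)$, the risk in (4.2) is minimized at $\lambda=2K/(n+2K)$, where it equals
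$$\Delta_\mu+\phi(K/n),\qquad \phi(t)=\frac{2t(1+2t)}{1+4t}\in[t,2t].$$
Call a candidate $(N,m)$ that minimizes this expression an *oracle*. The spline spaces form a countable family of finite-dimensional spaces, so the set of $\mu$ violating (C5) is meager.

We use two facts. First, splines of degree $d\in\{2,3\}$ are dense in $C^1$, as is seen by approximating the derivative and integrating. Second, if $\mu$ is such a spline, refining its knots gives a candidate space that contains it and has dimension $K_0=O(\log^2n)$. Every oracle then has $K\le2K_0$ and $\Delta_\mu\le2K_0/n$.

*Knots and bandwidth.* Let $J_n$ be $\hat N$ or $n\hat\lambda/2$. Since $N^0\sim K^0\sim n\lambda^0/2$, convergence of the corresponding ratio places $\mu$ in one of the sets
$$F_j=\{\mu:\text{for each }n\ge j,\text{ some oracle has }\Pr\nolimits_\mu(K/2\le J_n\le2K)\ge3/4\}.$$
For each $n$ there are finitely many candidates, and both $\Delta_\mu$ and the law of the sample, in total variation, are continuous in $\mu$. Thus $F_j$ is closed, and it suffices to show that it contains no ball.

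Suppose it contains a ball, which we may center at a quadratic spline $\mu_0$. Put $k=2K_0$. The candidate spaces with $K\le5k$ together span $O(k^2)$ dimensions. Hence some quadratic candidate space, containing $\mu_0$ and of dimension $K'=O(k^2)$, contains an $h$ with $\|h\|_2=1$ that is orthogonal to all of them. Rescaling the knot intervals gives $\|h\|_{C^1}\le CK'^{3/2}$. For large $n$, the segment $\mu_t=\mu_0+th$, $0\le t\le n^{-1/4}$, therefore lies in the ball.

When $K\le5k$ we have $\Delta_{\mu_t}=\Delta_{\mu_0}+t^2$, so no oracle along the segment has $k<K\le5k$. At $t=0$ every oracle has $K\le k$. At $t=n^{-1/4}$ every oracle has $K>5k$, because $t^2>2K'/n$. The continuous function $t\mapsto\Pr_{\mu_t}(J_n>2k)$ thus starts at most $1/4$, ends at least $3/4$, and avoids $(1/4,3/4)$. This is impossible.

*Degree.* Since degrees are bounded integers, convergence of the ratio implies $\Pr(\hat m=m^0)\to1$. Define the closed sets $F_j$ as before, now with the event $\{\hat m=m\}$, and suppose one contains a ball. For $d=2,3$, the ball contains a spline $\mu^{[d]}$ of degree $d$ whose $d$th derivative has a jump.

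For $m\ne d$ and large $N$, we claim that $\Delta_{\mu^{[d]}}\ge cN^{-7}$. If $m<d$, rescale a knot interval on which $\mu^{[d]}$ is a polynomial of exact degree $d$. If $(d,m)=(2,3)$, rescale three knot intervals surrounding the jump to $[0,3]$. The distance from $(x-s)_+^2$ to the cubic splines with knots $1,2$ is positive and continuous in $s\in[1,2]$, which gives the bound $cN^{-5}$. This proves the claim.

Every oracle for $\mu^{[d]}$ has $N=O(\log^2n)$ and $\Delta_{\mu^{[d]}}=O(n^{-1}\log^2n)$, so its degree is $d$ for large $n$. The four disjoint closed sets $\{\mu:\Pr_\mu(\hat m=m)\ge3/4\}$, $0\le m\le3$, then cover the ball, and at least two of them meet it. This contradicts connectedness. ∎
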